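\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{\LARGE\bf Sharp Conditions for the Ultimate Boundedness of Semi-Passive Systems Interconnected over Time-Varying Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks of heterogeneous nonlinear systems with internal dynamics,
\begin{equation}\label{node}
\dot y_i=f_i(t,y_i,z_i)+u_i,\qquad \dot z_i=g_i(t,y_i,z_i),\qquad i\in\{1,\dots,n\},
\end{equation}
coupled through their outputs $y_i\in\mathbb R^p$ over a time-varying directed graph,
\begin{equation}\label{input}
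u_i:=-\gamma\sum_{j=1}^n a_{ij}(t)(y_i-y_j).
\end{equation}
Each node is semi-passive with a given exponential dissipation rate $\lambda>0$. For a fixed graph and no internal dynamics, Lazri, Maghenem, Panteley and Lor\'ia \cite{LMPL} proved ultimate boundedness uniformly in the gain $\gamma$. We determine how fast the graph may change.

First, let the Laplacian be piecewise Lipschitz and stay in a compact set of strongly connected Laplacians, with normalized left null vector $v(t)$. Every such network is ultimately bounded, uniformly in the gain and the initial time, \emph{if and only if} the upper mean value of $\max_i\dot v_i/v_i$, jumps included, is less than $\lambda$. For finitely many strongly connected graphs this gives the critical dwell time in closed form. Below it, some network of strictly passive, linear, time-invariant nodes with vector outputs is unstable for all large gains.

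Next, let the network switch with dwell time $\tau$ among finitely many graphs that contain spanning trees, but do not all have the same set of roots. Then no dwell time is safe for all gains. In the worst case, boundedness is lost when $1+\gamma\tau$ reaches $e^{\lambda\tau/\kappa}$, up to factors that depend only on the graphs. Here $\kappa=1-1/h$ if the sets of roots form a chain of $h$ sets, and $\kappa=1$ otherwise. We also find the exponent $\kappa$ for an arbitrary finite family of directed graphs.
\end{abstract}

\section{Preliminaries}

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $\spr$ for the spectral radius, $\delta_{i,j}$ for the Kronecker symbol and $\iota$ for the imaginary unit. We identify $\mathbb C$ with $\mathbb R^2$ and set $\osc y:=\max_{i,j}|y_i-y_j|$. Inequalities between vectors or matrices are entrywise. A function $x(\cdot)$ \emph{grows exponentially} if $\limsup_{t\to\infty}t^{-1}\log|x(t)|>0$.

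\subsection{Graph Notions and Decomposition}

All digraphs have the same $n\ge2$ nodes. The weight $a_{ij}\geq 0$ is positive when there is an edge from $j$ to $i$, and the Laplacian is defined by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. We write $j\leadsto i$ if $j=i$ or a directed path leads from $j$ to $i$. A strongly connected digraph has a unique vector $v$ with $v^\top L=0$ and $v^\top\mathbf 1=1$. Its entries are positive and depend smoothly on $L$. We call it the \emph{Perron vector}.

A \emph{leading component} is a strongly connected component that no edge enters. Its nodes are \emph{leaders}, and nodes in no leading component are \emph{followers}. If the digraph contains a spanning tree, there is one leading component, and it consists of the roots. Listing the leaders first, we have
\begin{equation}\label{dec}
L=\begin{bmatrix}L_l&0\\-A&M\end{bmatrix},\qquad A\ge0,
\end{equation}
where $L_l$ is block diagonal, with one strongly connected Laplacian per leading component, and $M$ is a non-singular $M$-matrix. The matrices $M^{-1}$ and $e^{-tL}$, $t>0$, are non-negative, and their $(i,j)$ entries are positive exactly when $j\leadsto i$; see \cite{BP}.

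\subsection{The Speed of a Directed Graph}

For positive vectors whose entries sum to one, let
\[
d(v,v'):=\log\max_i\,(v_i'/v_i).
\]
This is the Funk metric of the simplex \cite{PT}. It is positive for $v\neq v'$ and obeys the triangle inequality, but it is not symmetric. Let $L(t)$, $t\ge0$, be strongly connected with Perron vector $v(t)$. Define the \emph{length} and the \emph{mean speed}
\begin{equation}\label{speed}
\ell(s,t):=\sup_{s=t_0<\dots<t_N=t}\ \sum_{r=0}^{N-1}d\big(v(t_r),v(t_{r+1})\big),
\qquad
\Omega:=\inf_{T>0}\ \sup_{s\ge0}\frac{\ell(s,s+T)}{T}.
\end{equation}
The length is additive over adjacent intervals. It equals $\int_s^t\max_i(\dot v_i/v_i)$ if $v$ is Lipschitz, and the sum of the values of $d$ over the jumps if $v$ is piecewise constant. If $L$ has period $T$, then $\Omega=\ell(0,T)/T$.

\subsection{Two Invariants of a Family of Graphs}

Consider digraphs $\mathcal G_1,\dots,\mathcal G_m$ with Laplacians $L_1,\dots,L_m$. A \emph{signal with dwell time} $\tau>0$ is a right-continuous function $L(\cdot)$ with values in $\{L_1,\dots,L_m\}$ whose discontinuities are at least $\tau$ apart.

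If all the graphs are strongly connected, with Perron vectors $v^1,\dots,v^m$, we set
\begin{equation}\label{Delta}
\Delta:=\max\Big\{\frac1N\sum_{r=1}^N d(v^{k_r},v^{k_{r+1}})\ :\ N\ge1,\ k_{N+1}=k_1\Big\}.
\end{equation}
Thus $\Delta=0$ exactly when the Perron vectors coincide. For $m=2$, $\Delta$ is half the Hilbert projective distance between $v^1$ and $v^2$.

For arbitrary graphs, a \emph{transfer from $j$ to $i$ in} $\mathcal G_k$ is a pair with $j\leadsto i$ in $\mathcal G_k$. Its weight $w_k(j,i)$ is $1$ if $j$ is a leader and $i$ is a follower of $\mathcal G_k$, and $0$ otherwise. We set
\begin{equation}\label{kappa}
\kappa:=\max\Big\{\frac1N\sum_{r=1}^N w_{k_r}(i_r,i_{r+1})\ :\ N\geq1,\ i_r\leadsto i_{r+1}\text{ in }\mathcal G_{k_r},\ i_{N+1}=i_1\Big\}.
\end{equation}
A closed walk splits into simple cycles, so both maxima are attained on simple cycles.

\section{Problem formulation}

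In \eqref{node}, the functions $f_i$ and $g_i$ are continuous. The internal states $z_i$ may have different dimensions, including zero. Let $x_i:=(y_i,z_i)$ and $x:=(x_1,\dots,x_n)$.

\begin{assumption}[Semi-passivity with rate $\lambda$]\label{A1}
There are $c\ge0$ and continuously differentiable, radially unbounded functions $V_i(x_i)\ge0$ whose derivatives along \eqref{node} satisfy
\begin{equation}\label{diss}
\dot V_i\le 2y_i^\top u_i-\lambda V_i+c\qquad\forall\,(t,x_i,u_i).
\end{equation}
\end{assumption}

This is strict semi-passivity with dissipation $H_i=\lambda V_i-c$. The storage functions given in \cite{STN} show that the FitzHugh--Nagumo and Hindmarsh--Rose neurons satisfy it for some $\lambda>0$.

Since \eqref{diss} holds for every $u_i$, we have $\partial V_i/\partial y_i=2y_i^\top$, so $V_i=|y_i|^2+V_i(0,z_i)$. Let $V$ and $Y$ be the vectors with entries $V_i$ and $|y_i|^2$. From $2y_i^\top(y_j-y_i)\le|y_j|^2-|y_i|^2$, every solution of \eqref{node}--\eqref{input} satisfies
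\begin{equation}\label{basic}
\dot V\le-\lambda V+c\mathbf 1-\gamma L(t)Y,\qquad 0\le Y\le V.
\end{equation}

We consider the two properties of \cite{LMPL}, now also uniform in the initial time.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item\label{P1} \emph{Global uniform boundedness.} Given $\gamma_o,\rho_o>0$, there is $R$ such that $|x(t)|\le R$ whenever $\gamma\ge\gamma_o$, $|x(t_o)|\le\rho_o$ and $t\ge t_o\ge0$.
\item\label{P2} \emph{Global uniform ultimate boundedness.} Given $\gamma_o>0$, there is $\rho>0$ with the following property. For each $\rho_o>0$ there is $T$ such that $|x(t)|\le\rho$ whenever $\gamma\ge\gamma_o$, $t_o\geq0$, $|x(t_o)|\le\rho_o$ and $t\ge t_o+T$.
\end{enumerate}
The problem is to find the time-varying graphs on which these properties hold for all nodes that satisfy Assumption \ref{A1}. We solve it under the next assumption. Theorem \ref{T3} then treats graphs that are not strongly connected.

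\begin{assumption}\label{A2}
The function $L(\cdot)$ is right-continuous and takes values in a compact set $\mathcal L$ of Laplacians of strongly connected digraphs. Each bounded interval splits into finitely many intervals on which $L$ is Lipschitz.
\end{assumption}

Then $v(\cdot)$ has the same regularity, its entries are bounded below by some $\underline v>0$, and $\ell(s,t)$ is finite.

\begin{remark}
The problem is one of internal dynamics. Without the $z_i$, the function $\max_i|y_i|^2$ gives \ref{P1} and \ref{P2} on every time-varying digraph, because $(LY)_i\ge0$ at a largest entry of $Y$. An internal state can hold energy that the coupling does not see while the weight $v_i$ of its node increases.
\end{remark}

\begin{remark}
Boundedness of semi-passive networks is the first step of the synchronization results in \cite{PN,STN,PL}. For fixed digraphs, sums of storage functions weighted by the Perron vector are used in \cite{Ch,LPL,LMPL}. Passivity-based results for changing graphs usually assume balanced or undirected couplings, for which that vector is constant; see \cite{CS,SS} and, recently, \cite{SKS}.

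The sufficiency half of Theorem \ref{T1} is a network form of the logarithmic variation criterion of Freedman and Zames \cite{FZ} and of the dwell-time argument in \cite{HM}. Cycle means give sufficient dwell times in \cite{Ka}. Destabilizing a loop by storing and releasing energy is an idea from converse small-gain and passivity theorems \cite{Sh,KS}, and our constructions use the high-gain averaged dynamics of \cite{PL,LS}. To our knowledge, the necessity of the speed limit, its sharpness for time-invariant nodes, and Theorem \ref{T3} are new.
\end{remark}

\section{Main results}

\subsection{Strongly Connected Graphs}

\begin{theorem}[Speed limit]\label{T1}
Let $\lambda>0$ and let Assumption \ref{A2} hold. Property \ref{P2} holds for all nodes that satisfy Assumption \ref{A1} if and only if
\[
\Omega<\lambda.
\]
In that case \ref{P1} holds too, and the bounds do not depend on $\gamma_o$. If $\Omega\ge\lambda$, then \ref{P2} fails for the scalar-output oscillators
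\begin{equation}\label{osc}
\dot y_i=-\tfrac\lambda2y_i-b_i(t)z_i+u_i,\qquad \dot z_i=-\tfrac\lambda2z_i+b_i(t)y_i,
\end{equation}
with suitable smooth, possibly unbounded, functions $b_i$.
\end{theorem}

\begin{proof}
1) \emph{Sufficiency.} Let $\Omega<\lambda$. By \eqref{speed} and additivity, there are $\lambda'<\lambda$ and $\ell_o\geq0$ such that
\begin{equation}\label{lin}
\ell(s,t)\le\lambda'(t-s)+\ell_o\qquad\forall\,t\ge s\ge0.
\end{equation}
Since $v_i(t)/v_i(s)\le e^{\ell(s,t)}$, each entry of $e^{-\ell(t_o,t)}v(t)$ is non-increasing in $t$. Along a solution, put
\[
W(t):=e^{\lambda t-\ell(t_o,t)}\,v(t)^\top V(t).
\]
This function is piecewise absolutely continuous and its jumps are non-positive. By \eqref{basic} and $v^\top L=0$, we have $\dot W\le c\,e^{\lambda t-\ell(t_o,t)}$ almost everywhere. Integrating and using \eqref{lin}, we get
\begin{equation}\label{est}
\underline v\,\max_iV_i(t)\le e^{\ell_o}\Big[e^{-(\lambda-\lambda')(t-t_o)}\max_iV_i(t_o)+\frac{c}{\lambda-\lambda'}\Big].
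\end{equation}
The $V_i$ are continuous and radially unbounded, and \eqref{est} does not involve $\gamma$. Hence solutions are forward complete, and \ref{P1} and \ref{P2} hold.

\smallskip\noindent
2) \emph{Pumping on one interval.} The nodes \eqref{osc} satisfy Assumption \ref{A1} with $V_i=y_i^2+z_i^2$ and $c=0$. Fix $s<t$. We claim that there are smooth $b_i$, compactly supported in $(s,t)$, for which the transition matrix $\Phi_\gamma$ of the network satisfies
\begin{equation}\label{pump}
\big(\spr\Phi_\gamma(t,s)\big)^2>\tfrac12\,\underline v\;e^{\ell(s,t)-\lambda(t-s)}\qquad\text{for all large }\gamma.
\end{equation}
By Lemma \ref{L2} in the Appendix, it suffices to prove this inequality for the averaged system. The damping contributes the scalar factor $e^{-\lambda(t-s)/2}$ to its transition matrix. Without the damping, it reads
\begin{equation}\label{avosc}
\dot{\bar y}=-\sum_iv_ib_iz_i,\qquad \dot z_i=b_i\bar y.
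\end{equation}
If $v$ is constant and only $b_i$ is non-zero, \eqref{avosc} rotates the vector $(\bar y,\sqrt{v_i}\,z_i)$ by the angle $\sqrt{v_i}\int b_i$.

Choose a partition $s=t_0<\dots<t_N=t$ whose sum in \eqref{speed} exceeds $\ell(s,t)-\log2$. For $0\le r<N$, let $i_r$ maximize $v_i(t_{r+1})/v_i(t_r)$, and put $i_{-1}:=i_{N-1}$. For small $\epsilon>0$, apply two smooth pulses of a fixed shape after each $t_r$, $r<N$:
\begin{itemize}
\item in $(t_r,t_r+\epsilon)$, a pulse of $b_{i_{r-1}}$ with integral $-\frac\pi2\,v_{i_{r-1}}(t_r)^{-1/2}$;
\item in $(t_r+\epsilon,t_r+2\epsilon)$, a pulse of $b_{i_r}$ with integral $\frac\pi2\,v_{i_r}(t_r)^{-1/2}$.
\end{itemize}
Otherwise the $b_i$ vanish, so the state of \eqref{avosc} is constant between pulses.

Rescale time in each pulse and use the right-continuity of $v$. As $\epsilon\to0$, the transition matrix of \eqref{avosc} tends to the one in which $v$ is frozen at $v(t_r)$ during the $r$th pair of pulses. In that limit, suppose that $z_{i_{r-1}}$ is the only non-zero coordinate at $t_r$. The first pulse moves it into $\bar y$, and the second into $z_{i_r}$. Its value is multiplied by $(v_{i_{r-1}}(t_r)/v_{i_r}(t_r))^{1/2}$. So the coordinate vector of $z_{i_{-1}}$ is an eigenvector of the limit matrix, and the square of its eigenvalue is
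\[
\prod_{r=0}^{N-1}\frac{v_{i_{r-1}}(t_r)}{v_{i_r}(t_r)}
=\frac{v_{i_{-1}}(s)}{v_{i_{-1}}(t)}\prod_{r=0}^{N-1}\frac{v_{i_r}(t_{r+1})}{v_{i_r}(t_r)}
>\tfrac12\,\underline v\,e^{\ell(s,t)}.
\]
The spectral radius is continuous, so a small enough $\epsilon$ gives \eqref{pump}.

\smallskip\noindent
3) \emph{Necessity.} Let $\Omega\ge\lambda$. For all $S,T>0$ there is $s\ge S$ with $\ell(s,s+T)\ge\lambda T-1$. Otherwise we would have
\[
\ell(s,s+kT)\le\ell(0,S)+k(\lambda T-1)
\]
for all $s\ge0$ and all integers $k\geq1$, and any $k>\ell(0,S)$ would give $\Omega<\lambda$.

Hence there are disjoint intervals $[s_k,s_k+k]$, $k\ge1$, with $\ell(s_k,s_k+k)\geq\lambda k-1$. Define the $b_i$ on each of them by Step 2, and as zero elsewhere. For each $k$ and all large $\gamma$, the norm of $\Phi_\gamma(s_k+k,s_k)$ is at least $\theta:=(\underline v/2e)^{1/2}$. Suppose that \ref{P2} holds, and take $\rho_o:=2\rho/\theta$. For $k\ge T$ and $\gamma$ large, some solution has $|x(s_k)|=\rho_o$ and $|x(s_k+k)|\ge2\rho$. This is a contradiction.
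\end{proof}

The nodes \eqref{osc} depend on time. For periodic graphs, excluding such nodes does not move the threshold.

\begin{theorem}[Time-invariant nodes]\label{T2}
Let Assumption \ref{A2} hold, let $L$ be periodic and let $\Omega>\lambda>0$. There are nodes that satisfy Assumption \ref{A1}, and do not depend on $\gamma$, such that the network has an exponentially growing solution for every large $\gamma$. They can be chosen in either of the following ways:
\begin{enumerate}[label=(\alph*)]
\item identical, smooth and time-invariant, with scalar outputs;
\item if $L$ is piecewise constant, linear and time-invariant, with $V_i=|x_i|^2$ and $c=0$. These nodes are heterogeneous and have vector outputs.
\end{enumerate}
\end{theorem}

\begin{proof}
1) \emph{Identical nodes.} Take a multiple $T$ of the period with $\underline v\,e^{(\Omega-\lambda)T}\ge2$. Choose the $b_i$ so that \eqref{pump} holds on $[0,T]$, and extend them periodically. For large $\gamma$, the network of oscillators \eqref{osc} has a Floquet multiplier outside the unit circle.

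Choose a smooth $b:\mathbb C\to\mathbb R$ with $b(i\,e^{2\pi\iota t/T})=b_i(t)$ for $i=1,\dots,n$. This prescribes $b$ on $n$ disjoint circles. Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,n]$ and to $1$ on $[n+1,\infty)$. Give every node the dynamics
\[
\dot y=-\tfrac\lambda2y-b(\xi)z+u,\qquad
\dot z=-\tfrac\lambda2z+b(\xi)y,\qquad
\dot\xi=\big(\tfrac{2\pi\iota}{T}-\tfrac\lambda2\chi(|\xi|)\big)\xi .
\]
Assumption \ref{A1} holds with storage $y^2+z^2+|\xi|^2$ and $c=\lambda(n+1)^2$. The initial values $\xi_i(0)=i$ reproduce \eqref{osc}, which proves (a).

\smallskip\noindent
2) \emph{Linear nodes.} These have no clock, so we make them detect the active graph by resonance. Start a period at a jump of $v$, and divide it into the maximal intervals on which $v$ is constant. There are $N\ge2$ of them. Denote their durations by $\tau_r$ and the values of $v$ by $v^r$, with indices modulo $N$. Let $i_r$ maximize $v^r_i/v^{r-1}_i$.

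Neither $v^{r-1}$ nor $v^{r+1}$ is parallel to $v^r$. Hence there is $\omega^r\in\mathbb R^n$ that is orthogonal to $v^r$ and to neither of $v^{r\pm1}$. Put
\[
\nu_r:=\frac{\pi}{\sqrt2\,\tau_r},\qquad \alpha_r:=\nu_r\,(v^r_{i_r})^{-1/2},\qquad\beta_r:=\nu_r\,(v^r_{i_{r+1}})^{-1/2}.
\]
Node $i$ has the output $(y_{i1},\dots,y_{iN})\in\mathbb C^N$, and one internal state $\zeta_r\in\mathbb C$ for each $r$ with $i_r=i$. For a parameter $K>0$, let
\begin{equation}\label{lti}
\begin{aligned}
\dot y_{ir}&=\big(-\tfrac\lambda2+\iota K\omega^r_i\big)y_{ir}+\delta_{i,i_r}\alpha_r\zeta_r-\delta_{i,i_{r+1}}\beta_r\zeta_{r+1}+u_{ir},\\
\dot\zeta_r&=-\tfrac\lambda2\zeta_r-\alpha_r\,y_{i_r,r}+\beta_{r-1}\,y_{i_r,r-1}.
\end{aligned}
\end{equation}
The matrix of each node is $-\frac\lambda2I$ plus a skew-Hermitian matrix. So Assumption \ref{A1} holds with $V_i=|x_i|^2$ and $c=0$. Without the damping, the averaged system of Lemma \ref{L2} is
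\begin{equation}\label{avlti}
\begin{aligned}
\dot{\bar y}_k&=\iota K(v^\top\omega^k)\bar y_k+v_{i_k}\alpha_k\zeta_k-v_{i_{k+1}}\beta_k\zeta_{k+1},\\
\dot\zeta_k&=-\alpha_k\bar y_k+\beta_{k-1}\bar y_{k-1}.
\end{aligned}
\end{equation}

\noindent
3) \emph{Resonant transfer.} On the $r$th interval, \eqref{avlti} conserves
\[
E_r:=\sum_k\big(|\bar y_k|^2+v^r_{i_k}|\zeta_k|^2\big).
\]
Its transition matrices over a period are therefore bounded uniformly in $K$. On this interval, put $\xi:=(v^r_{i_r})^{1/2}\zeta_r$ and $\xi':=(v^r_{i_{r+1}})^{1/2}\zeta_{r+1}$. Up to forcing terms that are fixed multiples of $\bar y_{r\pm1}$, we have
\begin{equation}\label{three}
\dot\xi=-\nu_r\bar y_r,\qquad\dot{\bar y}_r=\nu_r(\xi-\xi'),\qquad\dot\xi'=\nu_r\bar y_r .
\end{equation}
For $k=r\pm1$, integrate the equation of $\bar y_k$ and divide by $K(v^r)^\top\omega^k\ne0$. This shows that, for bounded initial states, the integral of $\bar y_k$ over any subinterval is $O(1/K)$. After an integration by parts in the variation-of-constants formula, the forcing changes the solution of \eqref{three} by $O(1/K)$.

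In \eqref{three}, $\xi+\xi'$ is constant and $\xi-\xi'$ oscillates with frequency $\sqrt2\,\nu_r=\pi/\tau_r$. So $(\xi,\bar y_r,\xi')$ goes from $(1,0,0)$ to $(0,0,1)$ in time $\tau_r$. Suppose that, as $K\to\infty$, the state at the start of the interval tends to the coordinate vector of $\zeta_r$. At its end, $\zeta_{r+1}$ then tends to $(v^r_{i_r}/v^r_{i_{r+1}})^{1/2}$. This accounts for all of $E_r$, so the other coordinates tend to zero.

Let $T:=\sum_r\tau_r$. By induction on $r$, every limit point as $K\to\infty$ of the monodromy matrix of \eqref{avlti} has an eigenvalue whose square is
\[
\prod_{r=1}^N\frac{v^r_{i_r}}{v^r_{i_{r+1}}}=\prod_{r=1}^N\frac{v^r_{i_r}}{v^{r-1}_{i_r}}=e^{\Omega T}>e^{\lambda T}.
\]
Fix $K$ such that the monodromy matrix has spectral radius larger than $e^{\lambda T/2}$. Restoring the damping and applying Lemma \ref{L2} proves (b).
\end{proof}

\begin{corollary}[Critical dwell time]\label{C1}
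Let $\mathcal G_1,\dots,\mathcal G_m$ be strongly connected and let $\lambda,\tau>0$. Property \ref{P2} holds for all signals with dwell time $\tau$ and all nodes that satisfy Assumption \ref{A1} if and only if
\[
\tau>\Delta/\lambda .
\]
The bounds are then independent of the signal. If $\tau<\Delta/\lambda$, both conclusions of Theorem \ref{T2} hold for some periodic signal with dwell time $\tau$.
\end{corollary}

\begin{proof}
An interval $(s,t]$ contains at most $1+(t-s)/\tau$ switches. The sequence of active graphs splits into cycles and a path of fewer than $m$ steps. Thus \eqref{lin} holds with $\lambda'=\Delta/\tau$ and $\ell_o=\Delta+m\max_{k,k'}d(v^k,v^{k'})$, and \eqref{est} gives sufficiency. Conversely, follow a maximizing cycle in \eqref{Delta} periodically, spending time $\tau$ in each graph. This signal has $\Omega=\Delta/\tau$, so Theorems \ref{T1} and \ref{T2} apply.
\end{proof}

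In particular, a finite family of strongly connected graphs is safe for every dwell time exactly when its members share their Perron vector. The usual assumption of balanced graphs is thus necessary, up to a fixed scaling of the rows of the Laplacians.

The same threshold governs synchronization.

\begin{corollary}[Practical synchronization]\label{C2}
Let Assumptions \ref{A1} and \ref{A2} hold with $\Omega<\lambda$. Let each $f_i$ be bounded on bounded sets of states, uniformly in $t$. Then there is $K$ such that, for all $\gamma>0$, every solution satisfies
\[
\limsup_{t\to\infty}\ \osc y(t)\le K/\gamma.
\]
In contrast, $\osc y$ is unbounded along the growing solutions of Theorem \ref{T2}.
\end{corollary}

\begin{proof}
By \eqref{est}, the terms $f_i$ are ultimately bounded by a constant that depends neither on $\gamma$ nor on the solution. Lemma \ref{L1} gives the first claim. If $\osc y$ is bounded, so are the inputs. Then $\dot V_i\le2|u_i|\sqrt{V_i}-\lambda V_i+c$ shows that the solution is bounded, which gives the second claim.
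\end{proof}

\begin{example}
Take two nodes, with $(a_{12},a_{21})$ alternating between $(9,1)$ and $(1,9)$ every $\tau$ time units. The Perron vectors are $(1,9)/10$ and $(9,1)/10$, so the critical dwell time is $\lambda^{-1}\log9$. Half of this value is reached by ordinary parametric resonance. In \eqref{osc}, take the constants $b_1=\pi\sqrt{10}/(2\tau)$ and $b_2=0$. The two rotation angles in \eqref{avosc} are $\pi/2$ and $3\pi/2$, and each period multiplies $\bar y$ by $3$. The network is therefore unstable for large $\gamma$ if $\lambda\tau<\log3$.
\end{example}

\begin{example}
On a path with $n$ nodes, give weight $1+\epsilon$ to the edges in one direction and weight $1$ to those in the other. Exchange the directions in a second graph. The Perron vectors have entries proportional to $(1+\epsilon)^{\pm i}$, so $\Delta=(n-1)\log(1+\epsilon)$. However small the asymmetry, the critical dwell time grows linearly with the size of the network.
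\end{example}

\subsection{Graphs with Leaders and Followers}

A follower can draw energy from a leader without affecting it. If the energy is returned after a switch, high gain becomes harmful.

\begin{theorem}[Largest safe gain]\label{T3}
Let $\mathcal G_1,\dots,\mathcal G_m$ be arbitrary digraphs and define $\kappa$ by \eqref{kappa}. There is a constant $C$, depending only on these weighted graphs, such that the following hold for all $\lambda,\tau,\gamma>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda\tau>\kappa\log(1+\gamma\tau)+C$, then every network of nodes that satisfy Assumption \ref{A1} is globally ultimately bounded, uniformly in the initial time and in the signal with dwell time $\tau$. The bounds may depend on $\gamma$.
\item If $\lambda\tau<\kappa\log(1+\gamma\tau)-C$, there are a periodic signal with dwell time $\tau$ and linear time-invariant nodes for which a solution grows exponentially. These nodes have $p\le n$, satisfy Assumption \ref{A1} with $c=0$, and depend on $(\lambda,\tau,\gamma)$.
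\item Suppose that every $\mathcal G_k$ contains a spanning tree. If the distinct sets of leaders form a chain $\mathcal R_1\subsetneq\dots\subsetneq\mathcal R_h$, then $\kappa=1-1/h$. Otherwise $\kappa=1$. Moreover, the nodes in (ii) can be chosen so that a solution grows exponentially for every gain $\gamma'\ge\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
The constants $C_1\ge1$ and $c_1,c_2,c_3>0$ below depend only on the graphs.

\smallskip\noindent
1) \emph{Upper bound for one graph.} Let $\mathcal G_k$ be active on $[s,s+t)$, and split $V=(V_l,V_f)$ as in \eqref{dec}. For a leading component $S$ with Perron vector $v_S$, \eqref{basic} gives
\[
\tfrac{d}{dt}\big(v_S^\top V_S\big)\le-\lambda\,v_S^\top V_S+c .
\]
For the followers, multiply their rows of \eqref{basic} by $M^{-1}\ge0$ and drop the term $-\gamma Y_f$. With $Z:=M^{-1}V_f$, we get
\[
\dot Z\le-\lambda Z+c\,M^{-1}\mathbf 1+\gamma M^{-1}A\,V_l .
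\]
Integrate the first inequality, insert the result into the second, and use $V_i\le Z_i/(M^{-1})_{ii}$. The $(i,j)$ entries of $M^{-1}$ and $M^{-1}A$ vanish unless $j\leadsto i$. Hence, for every node $i$,
\begin{equation}\label{one}
V_i(s+t)\le C_1e^{-\lambda t}\max_{j:\,j\leadsto i}\big\{(1+\gamma t)^{w_k(j,i)}V_j(s)\big\}+K,
\end{equation}
where $K$ depends only on $c$, $\lambda$, $\gamma$ and the graphs. In particular, solutions are forward complete.

\smallskip\noindent
2) \emph{Proof of (i).} Give each transfer the reduced weight $w_k(j,i)-\kappa$. No closed walk of transfers has positive reduced weight. So the largest reduced weight $\phi_i\ge0$ of a walk ending at $i$, the empty walk included, is finite. Every transfer satisfies $\phi_j+w_k(j,i)\le\phi_i+\kappa$. With $U:=\max_i(1+\gamma\tau)^{-\phi_i}V_i$, \eqref{one} yields
\[
U(s+t)\le C_1(1+\gamma\tau)^\kappa\max\{1,t/\tau\}\,e^{-\lambda t}\,U(s)+K.
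\]
Take $C\ge2+\log C_1$, so that $\lambda\tau>2$. For $\theta:=t/\tau\ge1$, the logarithm of the coefficient of $U(s)$ is at most
\[
(\lambda\tau-2)+(\theta-1)-\lambda\tau\theta\le-\theta.
\]
For $t<\tau$ the coefficient is at most $C_1(1+\gamma\tau)^\kappa$. When $[t_o,t]$ is divided at the switches, only the first and last pieces can be shorter than $\tau$. Therefore
\[
U(t)\le K'e^{-(t-t_o)/\tau}U(t_o)+K',
\]
with $K'$ independent of the solution, the signal and $t_o$. This proves (i).

\smallskip\noindent
3) \emph{The nodes for (ii).} Rescaling time by $\tau$ replaces $(\lambda,\gamma)$ with $(\lambda\tau,\gamma\tau)$, so assume $\tau=1$. Take $C\ge\log2$. The hypothesis then forces $\kappa>0$ and $\gamma>1$. Choose a simple maximizing cycle in \eqref{kappa}, with nodes $i_r$, graphs $\mathcal G_{k_r}$ and weights $w_r$. Its length satisfies $2\le N\le n$, and indices are taken modulo $N$. Activate these graphs cyclically, each for one time unit.

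Node $i$ has the output $(y_{i1},\dots,y_{iN})\in\mathbb R^N$, and node $i_r$ has one internal state $\zeta_r\in\mathbb R$. Put
\[
s_r:=\gamma^{1-w_r}\geq1,\qquad\mu_{ir}:=s_r\delta_{i,i_r}+\gamma\,\delta_{i,i_{r+1}}\le\gamma,
\]
and let
\begin{equation}\label{pos}
\begin{aligned}
\dot y_{ir}&=-\big(\tfrac\lambda2+\mu_{ir}\big)y_{ir}+\delta_{i,i_r}\sqrt{s_r}\,\zeta_r+u_{ir},\\
\dot\zeta_r&=-\big(\tfrac\lambda2+1\big)\zeta_r+\sqrt\gamma\;y_{i_r,r-1}.
\end{aligned}
\end{equation}
At node $i_r$, the two cross terms satisfy
\[
\sqrt{s_r}\,\zeta_r\,y_{i_r,r}\le s_r\,y_{i_r,r}^2+\tfrac14\zeta_r^2,\qquad
\sqrt\gamma\,\zeta_r\,y_{i_r,r-1}\le\gamma\,y_{i_r,r-1}^2+\tfrac14\zeta_r^2 .
\]
So Assumption \ref{A1} holds with $V_i=|x_i|^2$ and $c=0$. The closed-loop matrices have non-negative off-diagonal entries, and therefore preserve the non-negative orthant.

\smallskip\noindent
4) \emph{Growth.} Couple the nodes \eqref{pos} with a gain $\gamma'\ge\gamma$. Require $\gamma'=\gamma$ unless every transfer of the cycle starts at a leader. Remove the common damping $\lambda/2$, and consider the $r$th interval, shifted to $[0,1]$. Let the initial state be non-negative with $\zeta_r(0)=1$, so that $\zeta_r\ge1/e$ on $[0,1]$. Write $j:=i_r$, $L:=L_{k_r}$ and $\eta:=(y_{1r},\dots,y_{nr})$.

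If $j$ belongs to a leading component $S$, then $\mu_{ir}\le s_r$ for all $i\in S$. Indeed, either $w_r=0$ and $s_r=\gamma$, or $w_r=1$ and $i_{r+1}\notin S$. Hence, whatever $\gamma'$ is,
\[
\tfrac d{dt}\big(v_S^\top\eta_S\big)\ge-s_r\,v_S^\top\eta_S+(v_S)_j\sqrt{s_r}/e .
\]
If $j$ is a follower, then $s_r=\gamma=\gamma'$ and
\[
\dot\eta_j\ge-s_r(1+L_{jj})\eta_j+\sqrt{s_r}/e.
\]
In both cases, at each $t\in[\frac14,1]$ some node $j'$ with $j'\leadsto i_{r+1}$ has $\eta_{j'}(t)\ge c_1s_r^{-1/2}$.

Next, $\dot\eta\ge-\gamma'(L+I)\eta$ gives
\[
\eta(t)\ge e^{-(L+I)/4}\,\eta\big(t-\tfrac1{4\gamma'}\big)\qquad\forall\,t\in[\tfrac12,1].
\]
Thus $\eta_{i_{r+1}}\ge c_2s_r^{-1/2}$ on $[\frac12,1]$. The equation of $\zeta_{r+1}$ then gives
\[
\zeta_{r+1}(1)\ge c_3\sqrt{\gamma/s_r}=c_3\gamma^{w_r/2}.
\]
With the damping restored, each period multiplies $\zeta_1$ by at least $(c_3^2\gamma^\kappa e^{-\lambda})^{N/2}$. This exceeds one if $C\ge\log2-2\log c_3$, which proves (ii).

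\smallskip\noindent
5) \emph{Proof of (iii).} Now each leader of a graph reaches every node of that graph. Suppose that two sets of leaders $\mathcal R$, $\mathcal R'$ are not nested. Pick $j\in\mathcal R\setminus\mathcal R'$ and $i\in\mathcal R'\setminus\mathcal R$. There are transfers of weight one from $j$ to $i$ and from $i$ to $j$, so $\kappa=1$.

Suppose instead that the sets form a chain. Pick $i_r\in\mathcal R_r\setminus\mathcal R_{r-1}$, where $\mathcal R_0:=\emptyset$. Consider the cycle $i_1,\dots,i_h,i_1$, leaving $i_r$ in a graph whose set of leaders is $\mathcal R_r$. Its mean weight is $1-1/h$.

For the reverse bound, let $\sigma(i)$ be the least $r$ with $i\in\mathcal R_r$, or $h+1$ if there is none. A transfer of weight one increases $\sigma$ by at least one. No transfer decreases $\sigma$ by $h$, since a node with $\sigma=1$ is always a leader and is reached only from leaders. So every transfer satisfies
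\[
w_k(j,i)\le1-\frac1h+\frac{\sigma(i)-\sigma(j)}h .
\]
Summing over a cycle gives $\kappa\le1-1/h$.

In both maximizing cycles above, every transfer starts at a leader. Step 4 therefore applies to all $\gamma'\ge\gamma$.
\end{proof}

\begin{remark}
For fixed $\lambda$, the infimum of the dwell times that are safe at gain $\gamma$ is
\[
\frac\kappa\lambda\big(\log\gamma+\log\log\gamma\big)+O(1)\qquad\text{as }\gamma\to\infty.
\]
Under the spanning-tree assumption of \cite{LMPL}, a single dwell time keeps solutions bounded at all gains if and only if the set of leaders never changes. We do not identify the best constant $C$ in Theorem \ref{T3}. We also leave open whether linear time-invariant nodes with \emph{scalar} outputs always reach the threshold of Corollary \ref{C1}.
\end{remark}

\section*{Appendix}

Both lemmas are variants of known results, and we prove them in the form needed above. The first is a consensus estimate \cite{Mo}. Its proof uses weighted sums of ordered states, as in \cite{HT}.

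\begin{lemma}\label{L1}
Under Assumption \ref{A2} there are $K_o,\nu>0$, depending only on $\mathcal L$, such that for all $\gamma>0$ and $t\geq s$ the solutions of $\dot y=-\gamma(L(t)\otimes I_p)y+F(t)$ satisfy
\[
\osc y(t)\le K_oe^{-\nu\gamma(t-s)}\osc y(s)+\frac{K_o}\gamma\sup_{[s,t]}|F|.
\]
\end{lemma}

\begin{proof}
By projection onto lines and variation of constants, it suffices to treat $p=1$ and $F=0$. By compactness and strong connectivity, the total weight entering any non-empty proper set of nodes is at least some $a>0$. The sum of all weights is at most some $\bar a$. Put $\theta:=a/(2\bar a)$. Order the states as $y_{(1)}\ge\dots\ge y_{(n)}$ and let $Q(y):=\sum_k\theta^ky_{(k)}$.

For almost every $t$, $\dot Q$ is a linear combination of the gaps $y_{(k)}-y_{(k+1)}$. The coefficient of the $k$th gap is at most $\gamma(-\theta^ka+\theta^{k+1}\bar a)=-\gamma\theta^ka/2$. So $\dot Q\le-\frac12\gamma a\theta^n\osc y$, and the same holds for $Q(-y)$. Finally, $Q(y)+Q(-y)$ lies between $(\theta-\theta^n)\osc y$ and $\osc y$.
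\end{proof}

The second lemma is the high-gain limit of \cite{PL,LS} for linear nodes and a time-varying graph.

\begin{lemma}\label{L2}
Let Assumption \ref{A2} hold, and let $f_i$ and $g_i$ be linear in $(y_i,z_i)$ with continuous coefficients. Let $\Phi_\gamma$ be the transition matrix of \eqref{node}--\eqref{input}, and $\bar\Phi$ that of the averaged system
\[
\dot{\bar y}=\sum_iv_i(t)f_i(t,\bar y,z_i),\qquad\dot z_i=g_i(t,\bar y,z_i).
\]
Then $\spr\Phi_\gamma(t,s)\to\spr\bar\Phi(t,s)$ as $\gamma\to\infty$, for all $t>s$.
\end{lemma}

\begin{proof}
Fix the state at time $s$. The transition matrices of $\dot y=-\gamma L(t)y$ are stochastic. By Gronwall's inequality, the solution is therefore bounded on $[s,t]$ uniformly in $\gamma$. By Lemma \ref{L1}, $\osc y\to0$ on $(s,t]$, both pointwise and in $L^1$.

Put $\bar y:=\sum_iv_iy_i$. Recall that $v^\top L=0$, and that the entries of $\dot v$ and of each jump of $v$ sum to zero. So $(\bar y,z)$ solves the averaged system up to a forcing of order $\osc y$ and finitely many jumps of that order. A second use of Gronwall's inequality gives $\Phi_\gamma(t,s)\to J\bar\Phi(t,s)P$, where
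\[
P(y,z):=\Big(\sum_iv_i(s)y_i,\ z\Big),\qquad J(\bar y,z):=(\mathbf 1\otimes\bar y,\ z).
\]
Since $PJ=I$, the limit has the same non-zero eigenvalues as $\bar\Phi(t,s)$.
\end{proof}

\end{document}
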